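# A Complexity Classification of Fine Balance with Nested and Crossed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching with fine balance is easy for two covariates or for nested covariates, and NP-hard for three unrestricted ones. In this paper, we classify the designs in between. Fix a list of covariates, each an interaction of basic factors, where every factor has either arbitrarily many categories or at most a constant number $K\ge3$. A simple deletion rule reduces the maximal covariates in the list to a *core*. First, if the core has at most two members, exact fine balance to a template can be decided in randomized polynomial time. Otherwise it is NP-hard even to distinguish perfect balance from an imbalance proportional to the sample size. Second, the convex hull of the balanced samples always has a polynomial-size linear programming description if and only if the core is empty or there are at most two maximal covariates. Third, we prove corresponding dichotomies for imbalance with polynomially bounded weights, for matching with calipers, and for multi-valued treatments without a template. The last of these identifies the designs that a template makes tractable. The degrees of the polynomials depend on the list and on $K$.

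## 1 Introduction

### 1.1 Practical role of fine balance

Two samples are finely balanced on a covariate if they have the same number of units in each of its categories (Rosenbaum, Ross, and Silber 2007). Building on Silber et al. (2014), Bennett, Vielma, and Zubizarreta (2018) handle a multi-valued treatment by finely balancing every treatment group to one representative template. They prove that their linear-sized integer program has an integral linear programming (LP) relaxation for two covariates and for nested covariates. They also show that integrality can fail for three.

Many designs of interest are neither of the easy kind nor obviously of the hard kind. An investigator may want to balance schools and neighborhoods, which are numerous, along with income and education, which have few categories. The investigator may also want to balance income within each district, or within each school. The number of covariates says little about the difficulty of such a design.

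### 1.2 Three questions

The first question is which designs can be solved in polynomial time. Network flows handle one nested hierarchy (Pimentel et al. 2015) or two covariates (Hochbaum and Rao 2020). Hochbaum, Levin, and Rao (2020) study variants according to the number of covariates and of their categories, and relate one variant to the exact matching problem.

Fine balance also amounts to finding a contingency table with given margins and upper bounds on its cells. For three-way tables with all two-way margins this is NP-complete, even if one side has length three (Irving and Jerrum 1994; De Loera and Onn 2004). It is polynomial for any margins if only one side is unbounded (De Loera et al. 2008), and tree-fold integer programming covers nested unbounded sides (Chen and Marx 2018). The closest general result that we know is by Atserias and Kolaitis (2021). With no cell bounds and all sides unbounded, they show that the problem is polynomial for acyclic lists of margins and NP-complete for the others. In matching, the available units impose cell bounds, and many acyclic lists become hard.

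The second question is which designs have a small formulation of the greatest possible strength. For tables of a given size, Bernstein and O'Neill (2017) determine when the natural constraint matrix is unimodular. Their result does not address formulations with additional variables.

The third question is what the template gains. One could instead select from all treatment groups at once and require only that their margins agree. We ask for which designs this is harder.

### 1.3 Main ideas

We answer the three questions for every fixed design in which the bounded factors may have three or more categories. The algorithms combine familiar tools. Covariates that only stratify the remaining ones are handled by dynamic programming. What is left is the core, and a core of two covariates is a network.

The main contribution is to prove that these tools exhaust the tractable cases, unless NP has randomized polynomial-time algorithms. For any core with three or more members, we construct a constant-size set of units that can be selected in exactly two balanced ways and that links at least three otherwise separate parts of the data. The construction works however many margins must be respected and however they overlap. It uses at most three categories of each bounded factor. All target counts in our reductions come from an actual template sample.

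### 1.4 Outline

Section 2 defines designs and cores. Section 3 classifies matching to a template, and Section 4 classifies matching without one. Section 5 discusses the scope of the results. The longer proofs are in the Supplementary Materials.

## 2 Nested and crossed covariates

### 2.1 Designs

Every unit has a value for each *factor* in a finite set $V$. The factors in a subset $U\subseteq V$ are *large* and may have any number of categories. The others are *small* and have at most $K$ categories.

A *covariate* is a nonempty set $M\subseteq V$. Its categories are the joint values of its factors. Nesting is expressed by inclusion. For instance, if $\mathsf d$ is the district and $\mathsf s$ numbers the schools within a district, then the covariate "school" is $\{\mathsf d,\mathsf s\}$, written $\mathsf{ds}$.

A *design* consists of $V$, $U$, $K$, and a nonempty family $\mathcal M$ of covariates to be balanced. We write $\mathcal M^*$ for the members of $\mathcal M$ that are maximal under inclusion. **Throughout, the design is fixed and $K\ge3$.** The units are the input.

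### 2.2 The core

The *trace* of a covariate is $\tau(M)=M\cap U$. The *core* of a family of covariates is what remains after applying the following rule as long as possible.

> Delete a member whose trace is contained in the trace of every remaining member.

A member that can be deleted remains so, and hence the order does not matter. Two facts follow from the definition.

- The traces of the deleted members form a chain. Each is contained in the trace of every member of the core.
- A nonempty core has at least two different minimal traces. In particular, it has at least two members.

The core is empty exactly when all the traces form a chain.

### 2.3 Examples

In Table 1, district $\mathsf d$, school $\mathsf s$, and residential neighborhood $\mathsf r$ are large. Income $\mathsf y$ and mother's education $\mathsf m$ are small.

*Table 1: Six designs and their cases in Theorem 3.3.*

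| $\mathcal M^*$ | Core | Case |
|---|---|---|
| $\mathsf{ds},\ \mathsf r$ | $\mathsf{ds},\ \mathsf r$ | (a) |
| $\mathsf{dsy},\ \mathsf{dsm},\ \mathsf{dym}$ | empty | (b) |
| $\mathsf s,\ \mathsf r,\ \mathsf y,\ \mathsf m$ | $\mathsf s,\ \mathsf r$ | (c) |
| $\mathsf{ds},\ \mathsf{dr},\ \mathsf{dy},\ \mathsf m$ | $\mathsf{ds},\ \mathsf{dr}$ | (c) |
| $\mathsf{sy},\ \mathsf{sm},\ \mathsf r$ | all three | (d) |
| $\mathsf{sr},\ \mathsf{sy},\ \mathsf{rm}$ | all three | (d) |

## 3 Matching to a template

Section 3.1 states the problem, and Section 3.2 gives the algorithm. Section 3.3 contains the main theorem. Section 3.4 treats priorities and calipers.

### 3.1 The formulation

Let $\mathcal L$ be a treatment group of $L$ units, which we call the *pool*. The template has $T\le L$ units, of which $N_{M,k}$ lie in category $k$ of covariate $M$. Write $\mathcal L_{M,k}$ for the pool units in that category. Given nonnegative integer weights $w_{M,k}$, consider

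$$
\begin{aligned}
\text{minimize}\quad&\sum_{M\in\mathcal M}\sum_k w_{M,k}\Big|\sum_{\ell\in\mathcal L_{M,k}}z_\ell-N_{M,k}\Big|\\
\text{subject to}\quad&\sum_{\ell\in\mathcal L}z_\ell=T,\qquad z\in\{0,1\}^{\mathcal L}.
\end{aligned}\tag{1}
$$

With unit weights this is the formulation of Bennett et al. (2018), and we call its objective the *imbalance*. A selection with zero imbalance is *balanced*. Being balanced depends only on $\mathcal M^*$. With several treatment groups, (1) is solved once for each group.

Let $\mathcal Z$ be the convex hull of the balanced selections. An *extended formulation* of $\mathcal Z$ is a polyhedron that has $\mathcal Z$ as a linear image. Its size is its number of inequalities.

### 3.2 Reducing the problem to its core

*Exact Matching* asks whether a bipartite graph with red and blue edges has a perfect matching with a prescribed number of red edges. Such a matching can be found in randomized polynomial time (Mulmuley, Vazirani, and Vazirani 1987). We use it through the following standard reduction.

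**Lemma 3.1.** *Suppose each arc of an acyclic unit-capacity network carries an integer vector of fixed dimension with polynomially bounded entries. Finding an integer flow of given value $f$ whose arcs have a given vector sum reduces in polynomial time to Exact Matching.*

*Proof.* Encode each vector as one polynomially bounded integer weight, using a sufficiently large base. Add $f$ return arcs of weight zero from the sink to the source.

Form a bipartite graph with a left and a right copy of every arc. Join the left copy of $e$ to the right copy of $e'$ whenever $e$ ends where $e'$ begins, and give this edge the weight of $e$. Also join the two copies of each original arc by an edge of weight zero. In a perfect matching, the arcs not matched to themselves form a circulation containing all return arcs. Every such circulation arises in this way, and the weights agree.

Add a constant to all edge weights to make them positive. Finally, replace an edge of weight $\omega$ by a path of $2\omega-1$ edges whose odd-numbered edges are red. ∎

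**Proposition 3.2.** *If the core of $\mathcal M$ is a union of at most two chains under inclusion, then (1) can be solved with calls to Exact Matching in time polynomial in $L$ and the largest weight. If the core is empty, no calls are needed and $\mathcal Z$ has an extended formulation of polynomial size.*

*Proof.* Let $\emptyset=U_0\subsetneq\dots\subsetneq U_h$ consist of the empty set and the traces of the deleted covariates. A *stratum of level $j$* is a class of pool and template units that agree on $U_j$. Call the strata of level $h$ *leaves*, and order them so that every stratum is a union of consecutive leaves.

The *profile* of a selection is its table of counts over the joint values of the small factors. There are at most $(L+1)^\kappa$ profiles, where $\kappa=K^{|V\setminus U|}$. Within a stratum of level $j$, the profile determines the penalty of every deleted covariate with trace $U_j$. Every category of a core covariate lies within one leaf.

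Suppose the core is nonempty. For each leaf and each profile, we first compute the least core penalty of a selection with that profile. The categories of each chain form a tree. Direct one tree away from a source and the other toward a sink. Represent each pool unit by an arc from its finest category in the first tree to its finest category in the second.

Replace the tree arc of a category with target $N$ and weight $w$ by $N$ unit arcs of cost $-w$ and $L$ unit arcs of cost $w$. The cheapest way to send $f$ units through these arcs costs $w|f-N|-wN$. The cost and the profile are sums over arcs. Hence Lemma 3.1, applied to every possible cost, gives the least penalty.

Now scan the leaves in order. The state records the profile selected so far in the current stratum of each level. At a leaf, choose a profile and pay its core penalty. When a stratum ends, pay the penalties of its deleted covariates and reset its profile. At level zero, also require total size $T$. This is a shortest path problem in an acyclic graph with at most $(L+1)^{\kappa(h+1)}$ states per step.

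If the core is empty, scan one unit at a time. Paths then correspond to selections. After the arcs with positive penalty are removed, the polytope of unit flows is integral and projects onto $\mathcal Z$. ∎

### 3.3 Complexity and strength of formulations

The following theorem, proved in Appendix B, is our main result. Its four cases cover all designs.

**Theorem 3.3.** *Fix a design with $K\ge3$, and consider the problem of deciding whether a balanced selection exists.*

*(a) If $|\mathcal M^*|\le2$, the zero-imbalance solutions of the LP relaxation of (1) are exactly $\mathcal Z$, and the problem is in P.*

*(b) If $|\mathcal M^*|\ge3$ and the core of $\mathcal M^*$ is empty, the problem is in P and $\mathcal Z$ has an extended formulation of polynomial size.*

*(c) If $|\mathcal M^*|\ge3$ and the core of $\mathcal M^*$ has two members, the problem is equivalent to Exact Matching under polynomial-time Turing reductions. It is therefore solvable in randomized polynomial time. However, there are instances for which every extended formulation of $\mathcal Z$ has size $2^{L^{\Omega(1)}}$.*

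*(d) If the core of $\mathcal M^*$ has at least three members, the problem is NP-complete. For some $\varepsilon>0$ depending on the design, it is NP-hard to distinguish minimum imbalance zero from minimum imbalance at least $\varepsilon T$. There are instances for which every extended formulation of $\mathcal Z$ has size $2^{\Omega(\sqrt L)}$.*

*Moreover, if $|\mathcal M^*|\ge3$ and $K$ exceeds a constant depending on $\mathcal M$, there are instances whose LP relaxation has imbalance zero but which have no balanced selection.*

Part (a) is the known two-covariate case, and the algorithm in (b) is of the known block-structured kind. The lower bounds on formulations need no complexity assumption. In case (c), therefore, an efficient algorithm exists although no polynomial-size LP describes the balanced samples.

### 3.4 Priorities and calipers

When perfect balance is unattainable, the nonmaximal covariates matter, and the investigator may give some categories priority. The relevant core is then that of the whole family $\mathcal M$.

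**Theorem 3.4.** *Fix a design with $K\ge3$. If the core of $\mathcal M$ is a union of at most two chains, then (1) is solvable in randomized time polynomial in $L$ and the largest weight. Otherwise it is NP-complete to decide whether its value is zero, even with weights in $\{0,1\}$.*

If $\mathcal M=\mathcal M^*$, Theorems 3.3 and 3.4 together classify the unit-weight formulation. It is solvable in randomized polynomial time when the core has at most two members, and it is NP-hard otherwise.

Suppose next that each template unit must be paired with its own pool unit, and that only certain pairs are admissible, as when a caliper is imposed. The admissible pairs and their nonnegative integer distances are part of the input.

**Theorem 3.5.** *Fix a design with $K\ge3$. If at most one member of $\mathcal M^*$ contains a large factor, a balanced admissible pairing of minimum total distance can be found in randomized time polynomial in $L$ and the largest distance. Otherwise it is NP-complete to decide whether a balanced admissible pairing exists.*

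Both theorems are proved in Appendix C.

## 4 Multi-valued treatments without a template

In the *common margins* problem, the input consists of $J$ treatment groups and an integer $T$. We must decide whether $T$ units can be selected from each group so that all $J$ samples have the same counts in every category of every $M\in\mathcal M$. These counts are not prescribed. Appendix D proves the following.

**Theorem 4.1.** *Fix a design with $K\ge3$.*

*(a) For $J=2$, common margins is solvable in randomized polynomial time if the core of $\mathcal M^*$ has at most two members. Otherwise it is NP-complete.*

*(b) For each fixed $J\ge3$, it is in P if the core of $\mathcal M^*$ is empty. Otherwise it is NP-complete.*

*(c) When $J$ is part of the input, it is in P if all members of $\mathcal M^*$ have the same trace. Otherwise it is NP-complete.*

With a template, the designs that are tractable for two groups remain tractable for any number of groups. Without one, balancing school and neighborhood is hard for three groups. Balancing school and income is hard when the number of groups grows.

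## 5 Summary and remarks

For fixed designs with $K\ge3$, we have located the boundary between polynomial or randomized polynomial time and NP-hardness for several forms of fine balance. We have also determined when the balanced samples have a polynomial-size LP description. Each criterion can be read from the list of covariates before any data are seen.

Randomness enters only through Exact Matching. A recent preprint of Du (2026) announces a deterministic polynomial-time algorithm for that problem. We do not rely on it, but with it all our algorithms become deterministic.

The classification has three limits.

- The degrees of our polynomials grow with $K$ and the number of small factors, so the algorithms are not proposed as software. When all factors are small, much faster methods are known (Eisenbrand and Weismantel 2020; Chen, Mao, and Zhang 2026).
- The assumption $K\ge3$ cannot be dropped from Theorem 3.3(d). For $\{\mathsf{sr},\mathsf{sy},\mathsf{ry}\}$ with $\mathsf y$ binary, the counts with $\mathsf y=1$ form a two-way table with given margins and interval bounds, which is a flow problem. We do not classify $K=2$.
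- The hardness in Theorem 3.4 uses zero weights. We leave open the unit-weight objective when the core of $\mathcal M^*$ has at most two members but the core of $\mathcal M$ is not a union of two chains.

## Supplementary Materials

### Appendix A: Rigid tables and labels

A *cell* is a vector $c\in\{0,1,2\}^V$, and a *table* is an integer-valued function on cells. Write $\delta_c$ for the indicator of $c$ and $\mu_M$ for the $M$-margin of a table $\mu$.

Let $\mathcal C$ be a family of covariates. A table $\mu$ is *$\mathcal C$-null* if $\mu_M=0$ for all $M\in\mathcal C$. A nonzero $\mathcal C$-null table with entries in $\{0,\pm1\}$ is *rigid* if every $\mathcal C$-null table vanishing outside its support is a multiple of it.

A set of factors is *uncovered* by $\mathcal C$ if no member of $\mathcal C$ contains it. Let $o$ and $p$ be cells that differ in every coordinate. Let $c_X$ agree with $p$ on $X$ and with $o$ elsewhere. The *cube* on $S\subseteq V$ is

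$$\nu^S=\sum_{X\subseteq S}(-1)^{|X|}\delta_{c_X}.$$

Its $M$-margin is zero if and only if $S\not\subseteq M$. Cubes are the familiar elementary moves for contingency tables (see, e.g., Diaconis and Sturmfels 1998).

**Lemma A.1.** *If $S$ is a minimal set uncovered by $\mathcal C$, then $\nu^S$ is rigid for $\mathcal C$. If $S'$ is another such set, then $\nu^S-\nu^{S'}$ is rigid for $\mathcal C$ and has a nonzero $M$-margin whenever $M\supseteq S'$.*

*Proof.* Both cubes are $\mathcal C$-null. Let $\lambda$ be a $\mathcal C$-null table supported on the cells $c_X$ with $X\subseteq S$ or $X\subseteq S'$. For these $X$, put $g(X)=\sum_{Y\supseteq X}\lambda(c_Y)$. These numbers determine $\lambda$ by Möbius inversion.

Each $g(X)$ is an entry of the $X$-margin of $\lambda$. By minimality, every such $X$ other than $S$ and $S'$ lies in a member of $\mathcal C$, so $g(X)=0$. Thus $\lambda$ is a linear combination of the two cubes. The same argument with $S$ alone shows that $\nu^S$ is rigid.

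Both cubes equal one at $o$, so a combination vanishing at $o$ is a multiple of $\nu^S-\nu^{S'}$. The cubes agree wherever both are nonzero, so their difference has entries in $\{0,\pm1\}$. Finally, $S'\not\subseteq S$, so $c_{S'}$ is the only cell in the support that agrees with $p$ on $S'$. This proves the last assertion. ∎

The next lemma supplies the two-state structure described in Section 1.3.

**Lemma A.2.** *Partition a family of pairwise incomparable covariates into $\mathcal A,\mathcal B,\mathcal C$, with $\mathcal A\ne\emptyset$ and $M_2\in\mathcal B$. Suppose that $\mathcal C\ne\emptyset$ or $|\mathcal A|\ge2$. Then there are tables $\mu^1,\dots,\mu^r$, with $r\ge3$, such that:*

1. *each $\mu^i$ is rigid for $\mathcal C$;*
2. *for $t\in\{0,1\}^r$, the table $\sum_it_i\mu^i$ is $\mathcal A$-null if and only if all $t_i$ are equal;*
3. *each $\mu^i$ has a nonzero $M_2$-margin.*

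*Proof.* Suppose first that $\mathcal C=\emptyset$. The union of two members of $\mathcal A$ is uncovered by $\mathcal A$, so it contains a minimal uncovered set $S$. Every factor of the union lies in a member of $\mathcal A$, and hence $|S|\ge2$. Let the $\mu^i$ be the $2^{|S|}$ signed cells of $\nu^S$. Properties 1 and 3 are immediate, and property 2 follows from Lemma A.1.

Now suppose that $\mathcal C\ne\emptyset$. By incomparability, all members of $\mathcal A\cup\mathcal B$ are uncovered by $\mathcal C$. Choose a minimal set $S'\subseteq M_2$ uncovered by $\mathcal C$. If some member of $\mathcal A$ contains $S'$, put $S=S'$. Otherwise choose a minimal uncovered set $S$ inside a member of $\mathcal A$. In both cases $S$ is nonempty, so we may fix $v\in S$.

For $i=1,2,3$, let $o^i$ be zero outside $v$ and let $p^i$ be one outside $v$. Set $o^i_v=i$ and $p^i_v=i+1$ modulo three. Let $\nu^{S,i}$ and $\nu^{S',i}$ be the cubes defined by $o^i$ and $p^i$. Then $\nu^{S,1}+\nu^{S,2}+\nu^{S,3}=0$. Put

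$$\mu^i=\begin{cases}\nu^{S,i}&\text{if }S=S',\\ \nu^{S,i}-\nu^{S',i}&\text{otherwise.}\end{cases}$$

Lemma A.1 gives properties 1 and 3.

For every $M\in\mathcal A$ we have $\mu^i_M=\nu^{S,i}_M$, because $S'\not\subseteq M$ when $S\ne S'$. These three margins sum to zero, and each is nonzero for a member $M\supseteq S$ of $\mathcal A$. Hence no sum of exactly one or two of the $\mu^i$ is $\mathcal A$-null. ∎

**Labels.** We place copies of tables in the data as follows. Suppose a family has a nonempty core, and choose core members $M_1,M_2$ with different minimal traces. For a cell $c$ and labels $a,b$, define a unit $(c;a,b)$. Its value on factor $v$ records $c_v$. It also records $a$ if $v\in U\setminus\tau(M_2)$, and it records $b$ if $v\in U\setminus\tau(M_1)$. Small factors thus take at most three values.

Say that a covariate *sees* a label if one of its factors records that label.

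- $M_1$ sees only $a$, and $M_2$ sees only $b$.
- Every core member sees at least one label. Otherwise its trace would lie in $\tau(M_1)\cap\tau(M_2)$, contradicting minimality.
- The deleted members see neither label.

### Appendix B: Proof of Theorem 3.3

In *three-dimensional matching with demands*, we are given disjoint sets $E_1,E_2,E_3$ and triples $\Theta\subseteq E_1\times E_2\times E_3$. Each element $e$ has a positive integer demand $d_e$, and the demands total $n$ in each $E_i$. A solution is a set of triples that covers every $e$ exactly $d_e$ times. We use three published facts.

1. With unit demands the problem is NP-complete (Karp 1972). Moreover, there are constants $B$ and $\gamma>0$ with the following property (Petrank 1994). Among instances in which each element lies in at most $B$ triples, it is NP-hard to distinguish those with a solution from those with at most $(1-\gamma)n$ pairwise disjoint triples.
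2. Every extended formulation of the perfect matching polytope of the complete graph on $2q$ vertices has size $2^{\Omega(q)}$ (Rothvoss 2017).
3. There are Exact Matching instances of arbitrarily large size $q$, possibly with parallel edges, for which every extended formulation of the convex hull of the solutions has size $2^{q^{\Omega(1)}}$ (Jia, Svensson, and Yuan 2023).

**Upper bounds.** In case (a), the balance equations for $\mathcal M^*$ are degree equations in a bipartite multigraph whose edges are the pool units. Their matrix is totally unimodular, and they imply all the other equations. For (b) and the algorithm in (c), apply Proposition 3.2 to $\mathcal M^*$ with unit weights. Membership in NP is clear, here and in the later proofs.

**The reduction in case (d).** Apply the labeling to $\mathcal M^*$. Let $\mathcal A$, $\mathcal B$, and $\mathcal C$ be the core members that see only $a$, only $b$, and both labels, respectively. The core has at least three members. After exchanging $M_1$ and $M_2$ if necessary, Lemma A.2 applies and gives $\mu^1,\dots,\mu^r$.

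Take an instance of three-dimensional matching with demands. Choose a list $\Theta_0$ of $n$ auxiliary triples from $E_1\times E_2\times E_3$ that meets the demands exactly. Repetitions are allowed, and each auxiliary triple has its own new label. Such a list exists because the three demand totals agree.

For $\theta=(\theta_1,\theta_2,\theta_3)$ in $\Theta\cup\Theta_0$ and $i\le r$, put $b(\theta,i)=(i,\theta_{\min(i,3)})$. Define

$$
\begin{aligned}
\mathrm{On}(\theta)&=\{(c;\theta,b(\theta,i)): i\le r,\ \mu^i(c)=1\},\\
\mathrm{Off}(\theta)&=\{(c;\theta,b(\theta,i)): i\le r,\ \mu^i(c)=-1\}.
\end{aligned}
$$

These two sets have the same margins for $\mathcal A\cup\mathcal C$, and in particular the same size. The data are

$$
\begin{aligned}
\text{pool}&=\bigcup_{\theta\in\Theta}\big(\mathrm{On}(\theta)\cup\mathrm{Off}(\theta)\big)\ \cup\bigcup_{\theta\in\Theta_0}\mathrm{Off}(\theta),\\
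\text{template}&=\bigcup_{\theta\in\Theta}\mathrm{Off}(\theta)\ \cup\bigcup_{\theta\in\Theta_0}\mathrm{On}(\theta).
\end{aligned}\tag{2}
$$

Suppose a selection balances all categories of $\mathcal A\cup\mathcal C$ with first label $\theta$. Let $\lambda^i$ be the table of selected units with labels $(\theta,b(\theta,i))$, minus the corresponding table of $\mathrm{Off}(\theta)$.

The labels $b(\theta,i)$ are distinct for distinct $i$, so each $\lambda^i$ is $\mathcal C$-null. Rigidity gives $\lambda^i=t_i\mu^i$. Each unit is available at most once, so $t_i\in\{0,1\}$. Balance for $\mathcal A$ then makes all the $t_i$ equal, say to $t_\theta$. Thus the selection takes exactly $\mathrm{On}(\theta)$ if $t_\theta=1$ and exactly $\mathrm{Off}(\theta)$ if $t_\theta=0$. For $\theta\in\Theta_0$, only $t_\theta=0$ is available.

Suppose this holds for every triple containing $e\in E_{\min(i,3)}$. For $M\in\mathcal B$, the selection minus the template has $M$-margin

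$$\Big(\sum_{\theta\in\Theta:\ e\in\theta}t_\theta-d_e\Big)\mu^i_M\tag{3}$$

at label $(i,e)$. Since $\mu^i_{M_2}\ne0$, a balanced selection gives a solution of the matching instance.

Conversely, a solution defines a selection of size $T$ that balances the core. Ignoring labels, this selection differs from the template by $(\sum_{\theta\in\Theta}t_\theta-n)\sum_i\mu^i=0$. It therefore balances the deleted covariates too. Balanced selections are thus in bijection with solutions, and each $t_\theta$ with $\theta\in\Theta$ is a coordinate of $z$. This proves NP-completeness.

**The gap in case (d).** Use the bounded instances of Fact 1, for which $T=O(n)$. Consider a selection of imbalance $I$. Call a triple in $\Theta\cup\Theta_0$ bad if some category of $\mathcal A\cup\mathcal C$ with its label is unbalanced. Call $e\in E_i$ bad if it lies in a bad triple or some $M_2$-category with label $(i,e)$ is unbalanced. There are at most $3I$ bad elements.

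By (3), every other element lies in exactly one triple with $t_\theta=1$. Among these triples, keep those with no bad element. They are pairwise disjoint. They cover every element of $E_1$ that is not bad and shares no triple of $\Theta$ with a bad element. Their number is therefore at least $n-3(B+1)I$. In a negative instance this forces $I\ge\gamma n/(3B+3)\ge\varepsilon T$, for a constant $\varepsilon>0$.

**Formulations in case (d).** Start with the complete graph on $2q$ vertices. Let $E_i$ contain a copy $v_i$ of each vertex $v$, with demand one, and an element $*_i$ with demand $q$. Include the triples $(u_1,v_2,*_3)$ for $u<v$. For each $v$, also include $(v_1,*_2,v_3)$ and $(*_1,v_2,v_3)$.

A solution uses exactly one of the last two triples for each $v$, so exactly one triple of the first kind involves $v$. Conversely, every perfect matching extends to a solution. Hence $\mathcal Z$ projects onto the perfect matching polytope. Since $L=\Theta(q^2)$, Fact 2 gives the bound.

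**Lower bounds in case (c).** The core is $\{M_1,M_2\}$. Let $G$ be a deleted member of $\mathcal M^*$, which is contained in neither $M_1$ nor $M_2$. Take an Exact Matching instance with $q$ vertices on each side, $\rho$ red edges, and target $k\le\min(q,\rho)$.

Subdivide every edge into a path of three edges, and mark the two new vertices on each red edge. Perfect matchings of the two graphs correspond, with an original edge used exactly when its middle edge is unused. We therefore seek a perfect matching with exactly $\rho-k$ edges whose two ends are marked.

Represent a pair of a left vertex $a$ and a right vertex $b$ by a unit $(c;a,b)$, where $c$ is zero except as follows.

- If $G$ has a factor $v$ outside $M_1\cup M_2$, let $c_v$ indicate that both vertices are marked.
- Otherwise choose $u\in G\cap(M_1\setminus M_2)$ and $v\in G\cap(M_2\setminus M_1)$. Let $c_u$ indicate that $a$ is marked, and let $c_v$ indicate that $b$ is marked.

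The pool consists of the edges of the subdivided graph. The template is any pairing of the left and right vertices, not necessarily along edges, with exactly $\rho-k$ doubly marked pairs. One exists because each side has at least $k$ unmarked vertices.

The categories of $M_1$ and $M_2$ correspond to the left and right vertices. Balancing them means selecting a perfect matching. For a perfect matching, the number of doubly marked pairs determines the whole table of cells $c$, and it can be read from the $G$-margin. Balanced selections therefore correspond affinely to the solutions of the Exact Matching instance. This gives the reduction, and Fact 3 gives the bound on formulations.

**The last assertion.** Regard all factors as large. The core of $\mathcal M^*$ is then all of $\mathcal M^*$. Apply (2) to the instance with two elements per side, unit demands, and triples $000,011,101,110$. It has no solution. However, setting every $t_\theta=1/2$ for $\theta\in\Theta$ gives a fractional selection with zero imbalance. This one instance uses only a constant number of categories. ∎

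### Appendix C: Proofs of Theorems 3.4 and 3.5

**Lemma C.1.** *Let $X_1,X_2,X_3$ be pairwise incomparable covariates. There is a list of signed cells whose sum is null for all three, with three positive entries designated as terminals, that has the following property. Join two nonterminal entries if they are the only entries in some category of some $X_i$. The resulting graph on the nonterminal entries is connected.*

*Proof.* All coordinates not mentioned below are zero.

Suppose each $X_i$ has a factor that belongs to neither of the others. On these three factors, take the positive entries $000,000,000,111,222$ and the negative entries $120,200,010,001,002$. The margins cancel. Let the copies of $000$ be the terminals. Then $111$ is joined to $120,010,001$, and $222$ is joined to $120,200,002$.

Otherwise we may assume $X_3\subseteq X_1\cup X_2$. Choose

$$u\in X_3\setminus X_2,\qquad v\in X_3\setminus X_1,\qquad f\in X_1\setminus X_3,\qquad f'\in X_2\setminus X_3,$$

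where $f=f'$ is allowed. Encode $(i,j,k)\in\mathbb Z_3^3$ by $c_u=i$, $c_v=j$, and $c_f=c_{f'}=k$. The three covariates then record $(i,k)$, $(j,k)$, and $(i,j)$.

Make the cells with $i+j+k=0$ positive and those with $i+j+k=1$ negative. Every category that occurs has one entry of each sign. Let the terminals be $000,111,222$. The other positive entries are the six permutations of $012$. Each negative entry joins two permutations that differ by a transposition, and every such pair is joined in this way. The graph is connected. ∎

*Proof of Theorem 3.4.* The algorithm is Proposition 3.2. If the core is not a union of two chains, Dilworth's theorem gives three pairwise incomparable core members $X_1,X_2,X_3$.

Apply the labeling to $\mathcal M$, choosing $M_1$ minimal under inclusion in the core. This is possible because a core member contained in one of minimal trace has that same trace. If $M_1$ is contained in no $X_i$, it is incomparable with all three, and we replace $X_1$ by $M_1$. The list from Lemma C.1 then has zero $M_1$-margin.

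Take a three-dimensional matching instance with unit demands, and choose $\Theta_0$ as before. Make one copy of the list for each $\theta\in\Theta\cup\Theta_0$. Give its nonterminal entries the labels $(\theta,\theta)$ and its $i$th terminal the labels $(\theta,\theta_i)$. Let $\mathrm{On}(\theta)$ and $\mathrm{Off}(\theta)$ be the positive and negative entries, and form the data by (2).

Give weight one to the following categories, and weight zero to all others:

1. the categories defining the edges of Lemma C.1, in each copy $\theta\in\Theta$;
2. the $M_1$-categories with a label $\theta\in\Theta$;
3. the $M_2$-categories of the terminals.

Consider a selection with objective value zero. Each $X_i$ sees at least one label, so a category of the first kind contains just two pool units. They have opposite signs, and the target is one. By connectedness, the selected nonterminals of copy $\theta$ are exactly the positive ones or exactly the negative ones. Put $t_\theta=1$ or $t_\theta=0$ accordingly.

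The categories of the second kind force exactly $|\mathrm{Off}(\theta)|=|\mathrm{On}(\theta)|$ units to be selected from this copy. Hence exactly $3t_\theta$ terminals are selected. The categories of the third kind now say that the triples with $t_\theta=1$ cover each element once.

Conversely, given a solution, select $\mathrm{On}(\theta)$ for its triples and $\mathrm{Off}(\theta)$ for all other triples in $\Theta\cup\Theta_0$. This selection has size $T$ and objective value zero. ∎

*Proof of Theorem 3.5.* Suppose that all members of $\mathcal M^*$ except possibly $M$ consist of small factors. Build a network in which flow passes from the source through a template unit, an admissible pair, a pool unit, and a category $k$ of $M$ to the sink. Each unit is represented by a unit-capacity arc, and category $k$ has $N_{M,k}$ unit arcs to the sink.

Flows of value $T$ give exactly the admissible pairings balanced on $M$. Balance on the other members of $\mathcal M^*$ depends only on the profile. Apply Lemma 3.1 to each profile that gives balance and to each possible total distance.

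Now suppose that two members of $\mathcal M^*$ contain large factors. Add a new large factor $v$ and the covariate $\{v\}$. Its trace is disjoint from all the others. The core of the new maximal family therefore consists of all members with nonempty trace, and there are at least three. By Theorem 3.3(d), balance for the enlarged design is NP-complete.

Given an instance of the enlarged design, declare a pair admissible when its units agree on $v$. A selection is balanced on $\{v\}$ exactly when it has an admissible pairing with the template. ∎

### Appendix D: Proof of Theorem 4.1

If the core of $\mathcal M^*$ has at least three members, hardness for every $J\ge2$ follows from Theorem 3.3(d). Take the template as one group, take the other groups to be copies of the pool, and let $T$ be the template size.

**Part (a).** We may assume that $T$ is at most the size of each group. Merge the groups into one pool, and add a small factor $g\in\{1,2\}$ that records the group. Add the covariate $\{g\}$, which leaves the core unchanged. As the template, take a copy of group 2 in which $T$ units have $g$ changed to 1.

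A selection is balanced exactly when it contains $T$ units of group 1 and their margins equal those of the $T$ unselected units of group 2. Theorem 3.3 gives the algorithm.

**Part (b).** If the core is empty, use the scan in Proposition 3.2 for $\mathcal M^*$, keeping separate profiles for the $J$ groups. When a stratum ends, require that its margins agree across groups. For fixed $J$ the number of states is polynomial.

It remains to treat a core $\{M_1,M_2\}$. Use only units $(0;a,b)$, viewed as edges of a bipartite graph. Samples of equal size then have common margins exactly when they have the same degree at every vertex.

Take a three-dimensional matching instance with unit demands. Create left vertices $a_e,a_{\theta,i}$ and right vertices $b_e,b_{\theta,i}$, for elements $e$, triples $\theta$, and $i=1,2,3$. Read $i+1$ cyclically. The groups have the following edges.

- Group 1 has $a_{\theta,i}b_{\theta_i}$ and $a_{\theta_i}b_{\theta,i}$.
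- Group 2 has $a_{\theta,i}b_{\theta,i}$ and $a_eb_e$.
- Group 3, and every further group, has $a_{\theta,i}b_{\theta,i+1}$ and $a_eb_e$.

Groups 2 and 3 force the six vertices of each triple to have a common degree $t_\theta\in\{0,1\}$. They also force the degree of $b_e$ to be at most one. In group 1 that degree is $\sum_{\theta\ni e}t_\theta$, so the triples with $t_\theta=1$ are pairwise disjoint. Conversely, any set of disjoint triples gives common degrees. The sample size is $6\sum_\theta t_\theta$, so $T=6n$ is attainable exactly when the instance has a solution.

**Part (c).** Suppose all members of $\mathcal M^*$ have the same trace, and stratify by it. In each stratum, enumerate the profiles available in each group and compute their margins. Intersecting the $J$ lists of margins gives the attainable common sample sizes in that stratum. Dynamic programming over the strata decides whether these sizes can sum to $T$.

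Otherwise some large factor $v$ lies in one member of $\mathcal M^*$ but not in another member $G$. Let $\mathcal A$ consist of the members containing $v$, and choose a minimal set $S\subseteq G$ uncovered by $\mathcal A$. The cube $\nu=\nu^S$ is rigid for $\mathcal A$ and has $\nu_G\ne0$. Its positive and negative halves have the same size $q$. In this construction, only the factor $v$ records a label.

Take a three-dimensional matching instance with unit demands. Group 0 contains the negative half of $\nu$ with label $\theta$ for each triple, and the positive half with label $e$ for each element. For each element $e$, form another group from group 0 by switching to the opposite half at label $e$ and at the labels of the triples containing $e$.

Suppose the samples have common margins. At a switched label, the difference between the selections from group $e$ and group 0 is $\mathcal A$-null. By rigidity, both groups take their whole half or both take nothing. Every label $a$ is switched in some group, and all groups select equally many units with that label. Hence a common $t_a\in\{0,1\}$ records whether the half with label $a$ is selected.

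Ignoring labels, the selection from group $e$ minus that from group 0 is

$$\Big(\sum_{\theta\ni e}t_\theta-t_e\Big)\nu.$$

Balance on $G$ forces $\sum_{\theta\ni e}t_\theta=t_e\le1$. Conversely, these equations give common margins for all members of $\mathcal M^*$. The feasible selections thus correspond to sets of disjoint triples, with sample size $q(\sum_\theta t_\theta+\sum_et_e)=4q\sum_\theta t_\theta$. Taking $T=4qn$ completes the reduction. ∎
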